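# The Variation Ratio Determines the Sample Efficiency of Noise-Tolerant Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with noisy labels calls for a loss that resists the noise and also makes good use of a finite sample. Variation-bounded losses were designed for the first purpose, and their guarantees improve as the variation ratio $v$ falls to 1, the value of Mean Absolute Error (MAE). We ask whether a ratio above 1 has any benefit when optimization is exact. We answer this for binary linear classification with $d$ Gaussian features, $n$ samples, class overlap $\tau$ and noise rate $\eta$. For regular losses below an explicit threshold, the clean excess error of empirical risk minimization is at most of order

$$\frac dn+\min\Big\{\frac{d}{(v-1)n},\ \tau^{1/3}\Big(\frac dn\Big)^{2/3}\Big\},$$

with a matching lower bound once $\tau$ exceeds a constant multiple of $d/n$. We also prove that a regular loss attains the minimax rate $d/n$ at every overlap if and only if an averaged variation ratio lies strictly between $1$ and $(1-\eta)/\eta$. Such a loss can beat both MAE and cross entropy by a power of $n/d$ on the same distribution.

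## 1 Introduction

Training labels are often wrong, and a common remedy is to replace Cross Entropy (CE) with a robust loss. Symmetric losses such as MAE tolerate label noise (Ghosh, Kumar, and Sastry 2017), as does the wider family of asymmetric losses (Zhou et al. 2021). Wang et al. (2025) related both conditions to the *variation ratio* $v(L)$, the largest slope of a loss divided by its smallest. Their excess risk bounds are proportional to $v(L)-1$. For two classes, their condition $v(L)\le(1-\eta)/\eta$ gives noise tolerance.

All of these guarantees are best for MAE, where $v(L)=1$. The reason given for using a larger ratio is that MAE is hard to optimize. Moreover, the guarantees concern population minimizers, and at that level CE also predicts the right class under symmetric noise (Olmin and Lindsten 2022). This leaves a basic question open: *given a finite sample and a perfect optimizer, is an intermediate variation ratio better than both extremes?*

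In this work, we show that it is, and we determine by how much. MAE drives a softmax classifier toward a hard threshold, so its boundary is decided by very few samples. CE keeps the classifier soft because of the flipped labels, even when the classes are sharply separated. A variation-bounded loss selects a softness proportional to the unknown class overlap, with a factor of order $v(L)-1$. Our main contributions, for binary linear classifiers with Gaussian features, are as follows:

- We determine the excess error as a function of the variation ratio, with no logarithmic gap. The factor $v(L)-1$ multiplies the effective sample size until the cube-root behavior of MAE takes over.
- We introduce the *averaged variation ratio* $\bar v(L)$ and prove that a regular loss is minimax optimal at all overlaps exactly when $1<\bar v(L)<(1-\eta)/\eta$.
- We exhibit distributions on which the losses of Wang et al. have excess error $O(d/n)$, while MAE and CE both have excess error $\Omega((d/n)^{3/4})$.

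## 2 Preliminary

**Supervised Classification.** Let $x\sim N(0,I_d)$ with $d\ge2$. The clean label is

$$y=\operatorname{sign}(\langle w^*,x\rangle+\tau\xi),$$

where $w^*$ is a unit vector and $\tau\in[0,1]$ is the *overlap*. The variable $\xi$ is independent of $x$ and has finite variance. Its density $q$ is even, bounded and nonincreasing on $[0,\infty)$. Logistic and probit models are examples, and $\tau=0$ gives separable classes. The excess error of a classifier $f$ is

$$\mathcal E(f)=\Pr(f(x)\ne y)-\Pr(\operatorname{sign}\langle w^*,x\rangle\ne y).$$

For $f=\operatorname{sign}\langle w,\cdot\rangle$ we write $\mathcal E(w)$, and $\theta$ denotes the angle between $w$ and $w^*$.

**Learning with Noisy Labels.** Each label is flipped independently with probability $\eta\in(0,1/2)$, which gives $n$ independent pairs $(x_i,\tilde y_i)$. The model assigns probability $\sigma(y\langle w,x\rangle/h)$ to label $y$, where $\sigma$ is the sigmoid, $\|w\|=1$, and $h\in[0,\infty]$ is the *temperature*. This is the linear softmax model with weight vector $w/h$, together with its pointwise limits at $h=0$. For a loss $L(\mathbf u,y)=\ell(u_y)$, we study any minimizer

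$$(\hat w,\hat h)\in\arg\min_{w,h}\hat R(w,h),\qquad \hat R(w,h)=\frac1n\sum_{i=1}^n\ell\big(\sigma(\tilde y_i\langle w,x_i\rangle/h)\big).$$

The learner uses none of $q,\tau,\eta$. We write $R=\mathbb E\hat R$ for the noisy risk, and

$$\Delta=d/n,\qquad v_\eta=(1-\eta)/\eta.$$

The symbols $c,C$ denote positive constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. They never depend on $n$, $d$ or $\tau$. "With high probability" means with probability at least $1-Ce^{-cd}$.

## 3 Sample Efficiency of Variation-Bounded Loss

This section states our results and explains the mechanism behind them. All proofs are in the Appendix.

### 3.1 Definitions

Recall that $v(L)=\max_u|\ell'(u)|/\min_u|\ell'(u)|$.

**Definition 1 (Regular Loss).** A loss is *regular*, with constant $B$, if $\ell\in C^2[0,1]$, $\ell'<0\le\ell''$, $v(L)\le B$ and $\max\ell''\le B\min\ell''$.

MAE is regular, and so are the three variation-bounded losses of Wang et al.:

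| Loss | $\ell(u)$ | $v(L)$ | $\max\ell''/\min\ell''$ |
|---|---|---|---|
| VCE, $a>0$ | $-\log(u+a)$ | $1+1/a$ | $v(L)^2$ |
| VEL, $a>1$ | $a^{-u}$ | $a$ | $v(L)$ |
| VSL, $0<a<1$ | $\frac1a\log^2\frac{1+au}{2}$ | $\frac{(1+a)\log2}{\log2-\log(1+a)}$ | $<7$ |

**Definition 2 (Averaged Variation Ratio).**

$$\bar v(L)=\frac{\int_0^{1/2}|\ell'(u)|\log\frac{1-u}{u}\,du}{\int_{1/2}^1|\ell'(u)|\log\frac{u}{1-u}\,du}.$$

A linear loss has $\bar v(L)=v(L)=1$. Every other regular loss has $1<\bar v(L)<v(L)$. Hence the noise-tolerance condition $v(L)\le v_\eta$ implies $\bar v(L)<v_\eta$.

### 3.2 Below the Threshold

We first separate the effects of temperature and direction on the noisy risk.

**Lemma 1 (Risk Decomposition).** *For a regular loss,*

$$R(w,h)-R(w^*,0)=F_+(h)-F_-(h)+G(\theta,h),$$

*where, for $h$ in any fixed interval $[0,H]$,*

$$F_+(h)\asymp\frac{h^2}{h+\tau},\qquad F_-(h)\asymp(v(L)-1)h,\qquad G(\theta,h)\asymp\frac{\theta^2}{\theta+\tau+h}.$$

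*Moreover, $\mathcal E(w)\asymp\theta^2/(\theta+\tau)$. The constants depend only on $q,\eta,B,H$, and $0/0$ is read as $0$.*

The term $F_-$ comes from the failure of the symmetric condition, and it rewards a positive temperature. Balancing it against $F_+$ suggests $h\asymp(v(L)-1)\tau$. We prove that, below the threshold $v_\eta$, the empirical minimizer finds this temperature whenever the reward exceeds the sampling fluctuations. This gives our main result.

**Theorem 1 (Excess Error below the Threshold).** *Let $L$ be regular with $\bar v(L)\le v_\eta-\kappa$ for some $\kappa>0$, and let $n\ge Cd$. With high probability, every minimizer satisfies*

$$\mathcal E(\hat w)\lesssim\Delta+\min\Big\{\frac{\Delta}{v(L)-1},\ \tau^{1/3}\Delta^{2/3}\Big\}.$$

*If $\tau\ge C\Delta$, the reverse inequality also holds with high probability. The constants depend only on $q,\eta,B,\kappa$.*

*More generally, the upper bound holds with probability $1-Ce^{-D}$ when $\Delta$ is replaced by $D/n$, for any $d\le D\le cn$.*

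The theorem is uniform in the loss. It allows $v(L)\to1$ as $n$ grows, and it includes MAE, for which the first entry of the minimum is infinite.

### 3.3 At and Above the Threshold

For a large ratio, the flipped labels keep the temperature much larger than a small overlap would require.

**Theorem 2 (Excess Error at and above the Threshold).** *Let $n\ge Cd$. The following hold with high probability for every minimizer, with constants depending only on $q,\eta,L$.*

1. *If $L$ is regular and $\bar v(L)>v_\eta$, then $\mathcal E(\hat w)\asymp\Delta/(\tau+\sqrt\Delta)$.*
2. *If $L$ is regular, $\bar v(L)=v_\eta$ and $\Delta^{1/3}\le\tau\le c$, then $\mathcal E(\hat w)\asymp\Delta/\sqrt\tau$.*
3. *If $L$ is CE, then $\mathcal E(\hat w)\gtrsim\Delta/(\tau+\sqrt\Delta)$.*

### 3.4 Rate-Optimal Loss

A standard information-theoretic argument gives the benchmark for these rates.

**Theorem 3 (Minimax Lower Bound).** *Let $n\ge d$ and $\tau\in[0,1]$. Consider any learner, which may know $q,\tau,\eta$ and may output any classifier. For some $w^*$, its excess error is at least $c\Delta$ with probability at least $1/2$.*

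We call a fixed loss *rate-optimal* if there is a $C$ such that $\mathcal E(\hat w)\le C\Delta$ with probability at least $3/4$, for all $d\ge C$, $n\ge Cd$ and $\tau\in[0,1]$.

**Corollary 1 (Characterization).** *A regular loss is rate-optimal if and only if*

$$1<\bar v(L)<\frac{1-\eta}{\eta}.$$

*In particular, VCE, VEL and VSL are rate-optimal whenever $v(L)\le v_\eta$. Neither MAE nor CE is rate-optimal.*

### 3.5 More Analyses

**Comparison of Losses.** The table gives the order of the excess error for a fixed loss. In the middle column, an intermediate ratio improves on both extremes at once.

| Loss | $\tau=0$ | $\tau=\Delta^{1/4}$ | $\tau=1$ |
|---|---|---|---|
| MAE | $\lesssim\Delta$ | $\Delta^{3/4}$ | $\Delta^{2/3}$ |
| Regular, $1<\bar v<v_\eta$ | $\lesssim\Delta$ | $\Delta$ | $\Delta$ |
| Regular, $\bar v>v_\eta$ | $\Delta^{1/2}$ | $\Delta^{3/4}$ | $\Delta$ |
| CE | $\gtrsim\Delta^{1/2}$ | $\gtrsim\Delta^{3/4}$ | $\gtrsim\Delta$ |

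**Relation to the Asymmetric Condition.** The criterion of Wang et al. applies at a point $x$ if the likelier observed label is at least $v(L)$ times as probable as the other. When classes overlap and $v(L)-1$ is small, it fails on a band of width about $(v(L)-1)\tau$ around the boundary. This width has the same order as the selected temperature. The loss resists flips outside the band and averages the samples inside it.

**Hyperparameter Analysis.** Our results favor a ratio that stays a fixed distance from 1 while keeping $\bar v(L)$ below $v_\eta$. An upper bound on the noise rate suffices to choose it. For example, VCE with $a=4$ has $v(L)=5/4$ and is rate-optimal for every $\eta\in(0,4/9]$.

## 4 Conclusion

We have determined how the variation ratio controls finite-sample error in a basic model of noisy classification. The quantity $v(L)-1$, a cost in the known population bounds, is also the source of statistical efficiency. The averaged variation ratio identifies exactly which regular losses attain the minimax rate at every overlap. Our results concern global minimizers, two classes and Gaussian features. We make no claim about how quickly an optimizer finds these minimizers, or about deep networks.

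## References

- Buna, A.; Liu, S. X.; and Rebeschini, P. 2026. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
- Chardon, H.; Lerasle, M.; and Mourtada, J. 2024. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chatterjee, S. 2014. A new perspective on least squares under convex constraint. *Annals of Statistics*.
- Feng, H.; Ning, Y.; and Zhao, J. 2019. Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.
- Ghosh, A.; Kumar, H.; and Sastry, P. S. 2017. Robust loss functions under label noise for deep neural networks. *AAAI*.
- Horowitz, J. L. 1992. A smoothed maximum score estimator for the binary response model. *Econometrica*.
- Hsu, D.; and Mazumdar, A. 2024. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
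- Kim, J.; and Pollard, D. 1990. Cube root asymptotics. *Annals of Statistics*.
- Kuchelmeister, F.; and van de Geer, S. 2023. Finite sample rates for logistic regression with small noise or few samples. arXiv preprint.
- Manski, C. F. 1975. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*.
- Massart, P.; and Nédélec, É. 2006. Risk bounds for statistical learning. *Annals of Statistics*.
- Mukherjee, D.; Banerjee, M.; and Ritov, Y. 2019. Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.
- Olmin, A.; and Lindsten, F. 2022. Robustness and reliability when training with noisy labels. *AISTATS*.
- Patrini, G.; Nielsen, F.; Nock, R.; and Carioni, M. 2016. Loss factorization, weakly supervised learning and label noise robustness. *ICML*.
- Plackett, R. L. 1954. A reduction formula for normal multivariate integrals. *Biometrika*.
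- Wang, J.; Zhou, X.; Liu, X.; Hu, G.; Zhai, D.; Jiang, J.; and Li, H. 2025. Variation-bounded loss for noise-tolerant learning. arXiv:2511.12143.
- Zhivotovskiy, N.; and Hanneke, S. 2018. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*.
- Zhou, X.; Liu, X.; Jiang, J.; Gao, X.; and Ji, X. 2021. Asymmetric loss functions for learning with noisy labels. *ICML*.

# Appendix

## A Related Work

Without label flips, the dependence of the estimation error on the overlap is well understood. Kuchelmeister and van de Geer (2023) studied CE under a probit model. Hsu and Mazumdar (2024) determined the minimax angle $\sqrt{\tau\Delta}+\Delta$ in the logistic model up to logarithms. Chardon, Lerasle, and Mourtada (2024) removed the logarithms for well-specified CE when $\tau\gtrsim\Delta$. Theorem 2 shows that any fixed rate of flips destroys this optimality of CE. Theorem 1 restores the rate without logarithms, for an unknown link and all $\tau\in[0,1]$. At $\tau=0$, fast rates under flips are classical (Massart and Nédélec 2006; Zhivotovskiy and Hanneke 2018). Buna, Liu, and Rebeschini (2026) study early-stopped CE with flips in a different model, the Gaussian mixture.

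At zero temperature, MAE is the maximum score objective of Manski (1975), whose cube-root rate is due to Kim and Pollard (1990). Mukherjee, Banerjee, and Ritov (2019) bound its angle by $(\tau^2\Delta)^{1/3}+\Delta$ up to logarithms, under weaker distributional assumptions than ours. Horowitz (1992) showed that smoothing with a chosen bandwidth improves the rate, and Feng, Ning, and Zhao (2019) select a bandwidth by Lepski's method. Our temperature plays the role of their bandwidth, but plain risk minimization selects it. To our knowledge, the dependence on $v(L)-1$ and the characterization by $\bar v(L)$ are new.

Our proofs split a loss into even and odd parts, as Patrini et al. (2016) do. One lower bound compares empirical minima over regions of different sizes, in the spirit of Chatterjee (2014).

## B Proofs

### B.1 Notation and Tools

Scale a regular loss so that $|\ell'(1)|=1$, and put $\varepsilon=v(L)-1$. Since $\int_0^1\ell''=\varepsilon$, we have $\ell''\asymp\varepsilon$. The function $\psi=\ell\circ\sigma$ satisfies

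$$|\psi'(t)|\asymp e^{-|t|},\qquad|\psi''(t)|\lesssim e^{-|t|}.$$

Let $z=\langle w^*,x\rangle$, let $\varphi$ be its density, and let $\gamma=1-2\eta$. Then

$$m(z):=\mathbb E[\tilde y\mid x]=\gamma\,\mathbb E_\xi\operatorname{sign}(z-\tau\xi)$$

is odd, and $m(z)\asymp\min\{z/\tau,1\}$ for $z>0$.

A minimizer of $\hat R$ exists almost surely. Indeed, take a convergent minimizing sequence. If its limit $(w,h)$ has $h>0$, use continuity. If $h=0$, the samples in $w^\perp$ are linearly independent. A small perturbation of $w$ then fits all their labels and changes no other sign, so a hard classifier attains the infimum.

Write $P_n$ and $P$ for the empirical and population means. We use Bernstein's inequality in the following form. If $\mathbb E|X|^j\le C^jj!\,\delta$ for all integers $j\ge2$, then with probability at least $1-2e^{-t}$,

$$|(P_n-P)X|\lesssim\sqrt{\delta t/n}+t/n.\tag{1}$$

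We also use the VC inequality: for $D\ge d$, with probability $1-Ce^{-D}$, the empirical probabilities of all affine halfspaces in $\mathbb R^d$ are within $C\sqrt{D/n}$ of their means.

### B.2 The Population Risk

**Proof of Lemma 1.** Write $\psi(\tilde yt)=S(t)-\tilde yA(t)$, with $S$ even and $A$ odd. Then

$$A'(t)=\tfrac12\sigma'(t)\big(|\ell'(\sigma(-t))|+|\ell'(\sigma(t))|\big),\qquad S'(t)=\tfrac12\sigma'(t)\big(|\ell'(\sigma(-t))|-|\ell'(\sigma(t))|\big).$$

For $t\ge0$ we have $A'\asymp\sigma'$ and $S'\asymp\varepsilon\sigma'(2\sigma-1)$. Hence

$$\bar A(t):=A(\infty)-A(t)\asymp e^{-t},\qquad\bar S(t):=S(\infty)-S(t)\asymp\varepsilon e^{-t}.$$

A change of variables gives $R(w^*,h)-R(w^*,0)=F_+(h)-F_-(h)$, where

$$F_+(h)=2h\int_0^\infty m(ht)\bar A(t)\varphi(ht)\,dt,\qquad F_-(h)=2h\int_0^\infty\bar S(t)\varphi(ht)\,dt.$$

The estimates for $F_\pm$ follow from those for $m$, $\bar A$ and $\bar S$.

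The mean of the even part does not depend on $w$. Therefore

$$G(\theta,h)=\mathbb E\big[m(z)\big(A(z/h)-A(\langle w,x\rangle/h)\big)\big].$$

Write $A(t)=A(\infty)\,\mathbb E\operatorname{sign}(t-\zeta)$, where $\zeta$ is independent of everything else and has density $A'/(2A(\infty))\asymp e^{-|t|}$. By Plackett's (1954) identity, for standard normals $Z,Z'$ with a joint normal law, the derivative of $\Pr(Z>\alpha,Z'>\beta)$ in their correlation is their joint density at $(\alpha,\beta)$. With $\alpha=\tau\xi$ and $\beta=h\zeta$, this gives

$$\partial_\theta G=\frac{2\gamma A(\infty)}{\pi}\,\mathbb Ee^{-Q},\qquad Q=\frac{\alpha^2-2\alpha\beta\cos\theta+\beta^2}{2\sin^2\theta}.$$

We have $Q\ge(\alpha-\beta\cos\theta)^2/(2\theta^2)$, and the same with $\alpha,\beta$ exchanged. The densities of $\xi$ and $\zeta$ are bounded, so $\mathbb Ee^{-Q}\lesssim\min\{1,\theta/\tau,\theta/h\}$. Thus, for every $h$,

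$$0\le\partial_\theta G\lesssim\frac{\theta}{\theta+\tau+h}.\tag{2}$$

For the lower bound, choose $c_0$ so that both densities are bounded below on $[-c_0,c_0]$. Consider the event

$$|\xi|\le c_0,\qquad|\zeta|\le c_0,\qquad|\alpha-\beta|\le\theta.$$

Conditioning on the variable with the smaller of the scales $\tau,h$ shows that its probability is $\gtrsim\theta/(\theta+\tau+h)$. On this event, for $\theta\le\pi/2$ and $h\le H$,

$$Q=\frac{(\alpha-\beta)^2}{2\sin^2\theta}+\frac{\alpha\beta}{1+\cos\theta}\le C.$$

Integrating in $\theta$, and using monotonicity beyond $\pi/2$, gives the estimate for $G$. Finally, $\mathcal E(w)=G(\theta,0)/(2\gamma A(\infty))$. ∎

From now on, $F(h)=R(w^*,h)-R(w^*,0)$ and $s=\theta+h$.

**Lemma 2.** *For a regular loss, there is a constant $H\ge B$ such that $F(h)\ge\inf F+c$ for all $h\ge H$. Fix this $H$.*

- *(a) If $\bar v\le v_\eta-\kappa$, then $F+G\gtrsim s^2/(s+\tau)$ whenever $h\le H$ and $s\ge C\varepsilon\tau$.*
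- *(b) If $\bar v=v_\eta$ and $\tau>0$, there is a number $T_0$, independent of $h$, such that $F(h)+T_0\asymp h^3+\tau^2/(\tau+h)$ on $[0,H]$.*
- *(c) If $\bar v>v_\eta$, then $\inf F\le-c$.*

*In (b) and (c), the constants may depend on $L$.*

*Proof.* Taylor's formula gives

$$R(w^*,h)=\psi(0)-h^{-1}A'(0)\,\mathbb E[zm(z)]+O(h^{-2}),$$

and $\mathbb E[zm(z)]\asymp1$. Hence the infimum over $h$ is at most $\psi(0)-2c$, while all sufficiently large $h$ give at least $\psi(0)-c$. This proves the first claim.

Put $k=\gamma\bar A-\bar S$ and $K(t)=\int_0^tk$. Then

$$-k'(t)=\sigma'(t)\big[(1-\eta)|\ell'(\sigma(t))|-\eta|\ell'(\sigma(-t))|\big].$$

Integrating by parts and substituting $u=\sigma(\pm t)$, we obtain

$$K(\infty)=\eta J(v_\eta-\bar v),\qquad J=\int_0^\infty t\sigma'(t)|\ell'(\sigma(t))|\,dt\asymp1.$$

Also, $|K(t)-K(\infty)|\lesssim e^{-t}$. The bracket in $-k'$ is nonincreasing and is positive at $0$. So $k$ first decreases, and then possibly increases to its limit $0$. It can therefore change sign only from positive to negative. Consequently, $K(\infty)\ge0$ implies $K\ge0$ everywhere. Since $k'(0)<0$, $K$ is not identically zero.

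Now split $F(h)=F_0(h)+T(h)-T(0)$, where

$$F_0(h)=2h\int_0^\infty k(t)\varphi(ht)\,dt=2h\int_0^\infty K(t/h)\,t\varphi(t)\,dt,$$

$$T(h)=2\int_0^\infty(\gamma-m(z))A(z/h)\varphi(z)\,dz.$$

Here $\gamma-m(z)=\gamma\Pr(\tau|\xi|>z)$, and $A(t)\asymp\min\{t,1\}$ for $t\ge0$. Thus

$$T(h)\asymp\frac{\tau^2}{\tau+h},\qquad0\le T(h)\le T(0)\lesssim\tau.$$

The upper bound on $T(h)$ uses $\mathbb E\xi^2<\infty$, and the lower bound uses the range $z\le c\tau$.

For (c), note that $F\le F_0$ and that $F_0(h)/h\to2\varphi(0)K(\infty)<0$ as $h\to0$.

For (b), we have $0\le K(t)\lesssim e^{-t}$, so $F_0(h)=2h^3\int_0^\infty K(t)t\varphi(ht)\,dt\asymp h^3$. Take $T_0=T(0)$.

For (a), we have $K\ge0$ everywhere and $K(t)\ge c$ for $t\ge C$. Hence $F_0(h)\gtrsim h$ on $[0,H]$, and so $F(h)\gtrsim h$ when $h\ge C_1\tau$. When $C_2\varepsilon\tau\le h\le C_1\tau$ with $C_2$ large, Lemma 1 gives $F_+\ge2F_-$. Therefore $F(h)\gtrsim h^2/(h+\tau)$ for $C_2\varepsilon\tau\le h\le H$, and adding $G$ proves (a) in this range.

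It remains to treat $h<C_2\varepsilon\tau$, where $F(h)\ge-C\varepsilon^2\tau$. If $s\ge C_3\varepsilon\tau$ with $C_3\ge2C_2$, then $\theta\ge s/2$ and

$$G\gtrsim\frac{s^2}{s+\tau}\ge\frac{C_3^2}{C_3B+1}\,\varepsilon^2\tau.$$

For large $C_3$, half of $G$ absorbs the negative part of $F$. ∎

### B.3 The Empirical Risk

In this subsection and the next, $\Delta=D/n$ with $D\ge d$. All lower bounds use $D=d$. Let

$$f_{w,h}=\psi(\tilde y\langle w,x\rangle/h),\qquad W(w,h)=(P_n-P)(f_{w,h}-f_{w^*,0}),$$

so that

$$\hat R(w,h)-\hat R(w^*,0)=F(h)+G(\theta,h)+W(w,h).\tag{3}$$

For $p=(w,h)$ and $p'=(w',h')$, put $|p-p'|=\|w-w'\|+|h-h'|$.

**Lemma 3.** *Fix $s_0\ge\Delta$. With probability $1-Ce^{-D}$, we have $\sup|W|\lesssim\sqrt\Delta$ and, for all $(w,h)$,*

$$|W(w,h)|\lesssim\sqrt{s_0\Delta}\,(1+s/s_0)^{2/3}.\tag{4}$$

*Proof.* For $0<h<\infty$,

$$f_{w,h}=\psi(\infty)+\int\mathbf 1\{\tilde y\langle w,x\rangle\le hb\}\,|\psi'(b)|\,db,$$

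and the endpoint temperatures follow by taking limits. The VC inequality, applied to $\tilde yx$, gives the first claim.

Suppose $|p-p'|\le\delta$, and write $w-w'=\delta\omega$ with $\|\omega\|\le1$. The two indicators can differ only if

$$|\tilde y\langle w',x\rangle-h'b|\le\delta\big(|\langle\omega,x\rangle|+|b|\big).$$

Using $\mathbf 1\{|\alpha|\le\beta\}\le(1+\beta^2)/(1+\alpha^2)$, we get

$$|f_p-f_{p'}|\lesssim U\,(1+\langle\omega,x\rangle^2),\qquad U=\int\frac{(1+b^2)e^{-|b|}\,db}{1+(\langle w',x\rangle-h'b)^2/\delta^2}.\tag{5}$$

The label drops out of $U$ by the substitution $b\mapsto\tilde yb$.

We have $U\le C$, and the integral of $U$ over the values of $\langle w',x\rangle$ is $O(\delta)$. Also,

$$\sup_t\ \varphi(t)\,\mathbb E\big[(1+\langle\omega,x\rangle^2)^j\,\big|\,\langle w',x\rangle=t\big]\le C^jj!.$$

Hence the envelope in (5) has $j$th moment at most $C^jj!\,\delta$ for all $j\ge1$. So (1) applies both to the envelope and to $f_p-f_{p'}$.

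Let $\delta_i=2^{-i}s_0$ for $0\le i\le N$, where $\Delta\le\delta_N<2\Delta$. Take $\delta_i$-nets of $\{s\le s_0\}$ of size at most $e^{Cd(i+1)}$, starting from the single point $(w^*,0)$. Link each net point to a nearest point of the previous net. Apply (1) with $t=CD(i+1)$ to all links at level $i$. With probability $1-Ce^{-D}$, every chain contributes at most

$$C\sum_{i\le N}\Big(\sqrt{\delta_i\Delta(i+1)}+\Delta(i+1)\Big)\lesssim\sqrt{s_0\Delta},$$

because $(N+1)^2\lesssim\sqrt{s_0/\Delta}$.

The step from the last net to an arbitrary point costs at most

$$C\sup_{\|\omega\|\le1}(P_n+P)\big[U(1+\langle\omega,x\rangle^2)\big].$$

The supremum of a nonnegative quadratic form on the sphere is at most twice its maximum on a $1/4$-net. So (1) and a union bound show that this cost is $O(\Delta(N+1))$ for all points of the last net. We conclude that $\sup_{s\le s_0}|W|\lesssim\sqrt{s_0\Delta}$.

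Finally, apply this bound with $(2^js_0,D+j)$ in place of $(s_0,D)$ for each $j\ge0$. The failure probabilities sum to $Ce^{-D}$, and $\sqrt{2^j(1+j)}\lesssim2^{2j/3}$. This proves (4). ∎

Let $\nabla$ denote the gradient in $w$ along the sphere.

**Lemma 4.** *Fix a constant $M\ge1$ and a scale $h_0\in[\Delta,H]$. Let*

$$\Omega=\{(w,h):h_0/M\le h\le Mh_0,\ \theta\le Mh_0\}.$$

*With probability $1-Ce^{-D}$, we have $\|\nabla W\|\lesssim\sqrt{\Delta/h_0}$ on $\Omega$. If $D=d$, there is a constant $\rho\in(0,1)$ such that, with high probability,*

$$\|\nabla W(w^*,h)\|\gtrsim\sqrt{\Delta/h_0},\qquad\|\nabla W(w,h)-\nabla W(w^*,h)\|\le\tfrac12\|\nabla W(w^*,h)\|\tag{6}$$

*at all points of $\Omega$ with $\theta\le\rho h_0$. The constants may depend on $M$ but not on $h_0$.*

*Proof.* Put $t=\langle w,x\rangle/h$ and $x^\perp=x-\langle w,x\rangle w$. Then

$$V:=h\nabla W=(P_n-P)g_{w,h},\qquad g_{w,h}=\psi'(\tilde yt)\,\tilde y\,x^\perp.$$

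Join two points of $\Omega$ by a geodesic in $w$ and a segment in $h$, with $\|\dot w\|+|\dot h|=1$. Along this path,

$$\dot t=\frac{\langle\dot w,x^\perp\rangle-t\dot h}{h},\qquad\dot x^\perp=-\langle\dot w,x^\perp\rangle w-ht\,\dot w.$$

So for a unit vector $\omega$, the derivative of $\langle\omega,g_{w,h}\rangle$ is bounded in absolute value by

$$Ch_0^{-1}e^{-|t|/2}\big(1+|\langle\dot w,x^\perp\rangle|\big)\big(1+|\langle\omega,x^\perp\rangle|\big).$$

The variables $t$ and $x^\perp$ are independent, and $\mathbb Ee^{-|t|/2}\lesssim h_0$. By Minkowski's inequality, the variable $h_0\langle\omega,g_p-g_{p'}\rangle/|p-p'|$ satisfies the hypothesis of (1) with $\delta=h_0$.

Chain as in Lemma 3, now through all scales, and include a $1/2$-net of vectors $\omega$ in the union bound. On any fixed subset of $\Omega$ of diameter at most $rh_0$, with probability $1-Ce^{-D}$,

$$\sup\|V(p)-V(p')\|\lesssim r\sum_{i\ge0}2^{-i}\Big(\sqrt{h_0\Delta(i+1)}+\Delta(i+1)\Big)\lesssim r\sqrt{h_0\Delta}.\tag{7}$$

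At $w=w^*$, the vector $x^\perp$ is independent of $(z,\tilde y)$. Conditionally on all $(z_i,\tilde y_i)$, we therefore have

$$V(w^*,h)\sim N(0,\nu I_{d-1}/n),\qquad\nu=P_n\,\psi'(\tilde yz/h)^2.$$

The summands of $\nu$ are bounded and nonnegative with mean $\asymp h_0$, and $nh_0\ge D$. For fixed $h$, Chernoff and chi-square tail bounds give $\|V(w^*,h)\|\lesssim\sqrt{h_0\Delta}$ with probability $1-Ce^{-D}$. Together with (7), this proves the first claim.

If $D=d$, the same tail bounds give $\|V(w^*,h)\|\ge c_1\sqrt{h_0\Delta}$ with high probability. Cover the range of $h$ by $O(1/\rho)$ intervals of length at most $\rho h_0$, and use this bound at one point of each. Apply (7) to the product of each interval with $\{\theta\le\rho h_0\}$. For small $\rho$, each oscillation is at most $(c_1/3)\sqrt{h_0\Delta}$, which gives (6). ∎

The next lemma turns knowledge of the temperature into knowledge of the angle $\hat\theta$ of $\hat w$.

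**Lemma 5.** *On the corresponding events of Lemma 4, any minimizer with $h_0/M\le\hat h\le Mh_0$ satisfies*

$$\hat\theta\gtrsim\min\Big\{h_0,\ (\tau+h_0)\sqrt{\Delta/h_0}\Big\}.$$

*If also $\hat\theta\le Mh_0$, then $\hat\theta\lesssim(\tau+h_0)\sqrt{\Delta/h_0}$.*

*Proof.* For the upper bound, compare with $(w^*,\hat h)$ and integrate $\nabla W$ along the geodesic:

$$\frac{\hat\theta^2}{\tau+h_0}\lesssim G(\hat\theta,\hat h)\le W(w^*,\hat h)-W(\hat w,\hat h)\lesssim\hat\theta\sqrt{\Delta/h_0}.$$

For the lower bound, we may assume $\hat\theta\le\rho h_0$. Since $\nabla\hat R=0$ at the minimizer, (6) and (2) give

$$\sqrt{\Delta/h_0}\lesssim\|\nabla W(\hat w,\hat h)\|=\partial_\theta G(\hat\theta,\hat h)\lesssim\frac{\hat\theta}{\tau+h_0}.\qquad∎$$

### B.4 Proof of Theorem 1

Define

$$\theta_0=\Delta+\min\Big\{\sqrt{\tau\Delta/\varepsilon},\ (\tau^2\Delta)^{1/3}\Big\},$$

where the first entry is infinite if $\varepsilon=0$. If $\tau\le\Delta$, then $\theta_0\asymp\Delta$. If $\tau\ge\Delta$, then $\theta_0\lesssim\tau$ and $\theta_0^2/\tau$ has the order stated in the theorem. By Lemma 1, it suffices to prove that $\hat\theta\lesssim\theta_0$, and that $\hat\theta\gtrsim\theta_0$ when $\tau\ge C\Delta$. Set

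$$s_1=\max\{\Delta,(\tau^2\Delta)^{1/3}\},\qquad s_0=\max\{s_1,\varepsilon\tau\},\qquad\hat s=\hat\theta+\hat h.$$

**Step 1: Localization.** The first claim of Lemma 3 gives

$$F(\hat h)+G(\hat\theta,\hat h)\le\inf F+C\sqrt\Delta.\tag{8}$$

Since $\Delta\le c$, Lemma 2 implies $\hat h\le H$.

The definition of $s_0$ ensures that $s_0^2/(s_0+\tau)\ge\frac12\sqrt{s_0\Delta}$. At a minimizer, (3) is nonpositive. If $\hat s\ge Cs_0$, Lemma 2(a) and (4) therefore give

$$\frac{\hat s}{s_0}\sqrt{s_0\Delta}\lesssim\frac{\hat s^2}{\hat s+\tau}\lesssim|W(\hat w,\hat h)|\lesssim\Big(\frac{\hat s}{s_0}\Big)^{2/3}\sqrt{s_0\Delta}.$$

Hence $\hat s\lesssim s_0$ in all cases.

**Step 2: The case $\varepsilon\tau\ge M_0s_1$, for a large constant $M_0$.** Here $s_0=\varepsilon\tau$ and $\sqrt{s_0\Delta}\le M_0^{-3/2}\varepsilon^2\tau$. By Lemma 1, $F(c_2\varepsilon\tau)\le-c\varepsilon^2\tau$ for a small constant $c_2$. Comparing the minimizer with $(w^*,c_2\varepsilon\tau)$ and using (4), we obtain

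$$-C\varepsilon\hat h\le F(\hat h)\le-c\varepsilon^2\tau+CM_0^{-3/2}\varepsilon^2\tau.$$

For large $M_0$ this forces $\hat h\gtrsim\varepsilon\tau$. By Step 1, Lemma 5 now applies with $h_0=\varepsilon\tau$. Since $\sqrt{\tau\Delta/\varepsilon}\le s_1\le h_0$, it gives

$$\hat\theta\asymp\sqrt{\tau\Delta/\varepsilon}\asymp\theta_0.$$

**Step 3: The case $\varepsilon\tau<M_0s_1$.** Here $\theta_0\asymp s_1\asymp s_0$, so Step 1 proves the upper bound.

For the lower bound, assume $\tau\ge C_4\Delta$. Then $s_1\ge C_4^{2/3}\Delta$ and $s_1^2/\tau=\sqrt{s_1\Delta}$. We will choose small constants $\lambda_1$ and $\lambda_2$, in that order, and then take $C_4$ so large that $\lambda_1s_1\ge\Delta$ and $\lambda_2s_1\ge\Delta$.

We first construct a point with low empirical risk. Put $h_1=\lambda_1s_1$, and apply Lemma 4 with $h_0=h_1$ and $M=1$. Rotate $w^*$ by the angle $\rho h_1\le1/2$ in the direction of $-\nabla W(w^*,h_1)$, and call the result $w_1$. By (6), the derivative of $W$ along this arc is at most $-(\cos\frac12-\frac12)\|\nabla W(w^*,h_1)\|$. Thus

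$$W(w_1,h_1)-W(w^*,h_1)\le-3c_3\sqrt{h_1\Delta},$$

with $c_3$ independent of $\lambda_1$. By (5), we may apply (1) with $\delta=h_1$ and $t=cd$. For small $c$, this gives $W(w^*,h_1)\le c_3\sqrt{h_1\Delta}$ with high probability. For small $\lambda_1$, Lemma 1 gives

$$F(h_1)+G(\rho h_1,h_1)\le Ch_1^2/\tau=C\lambda_1^{3/2}\sqrt{h_1\Delta}\le c_3\sqrt{h_1\Delta}.$$

The minimum of (3) is therefore at most $-c_3\sqrt{\lambda_1}\sqrt{s_1\Delta}$.

On the region $\{s\le\lambda_2s_1\}$, Lemmas 1 and 3 show that (3) is at least

$$-C\varepsilon\lambda_2s_1-C\sqrt{\lambda_2s_1\Delta}\ \ge\ -C\big(M_0\lambda_2+\sqrt{\lambda_2}\big)\sqrt{s_1\Delta}.$$

For small $\lambda_2$, this region contains no minimizer. So either $\hat\theta\ge\lambda_2s_1/2$, or $\hat h\asymp s_1$ by Step 1. In the second case, Lemma 5 with $h_0=s_1$ gives

$$\hat\theta\gtrsim\min\big\{s_1,\ \tau\sqrt{\Delta/s_1}\big\}=s_1.\qquad∎$$

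### B.5 Proof of Theorem 2

Take $D=d$. Inequality (8) and the bound $\hat h\le H$ hold for every regular loss.

**Part 1.** Lemma 2(c) and (8) give $-C\hat h\le F(\hat h)\le-c$, so $\hat h\asymp1$. Lemma 5 with $h_0=1$ gives $\hat\theta\asymp\sqrt\Delta$. Now apply Lemma 1.

**Part 2.** Compare with $h=\sqrt\tau$ in (8), and use Lemma 2(b):

$$\hat h^3+\frac{\tau^2}{\tau+\hat h}+G(\hat\theta,\hat h)\lesssim\tau^{3/2}+\sqrt\Delta\lesssim\tau^{3/2}.$$

For $\tau\le c$, this implies $\hat h\asymp\sqrt\tau$ and $\hat\theta\lesssim\sqrt\tau$. Lemma 5 with $h_0=\sqrt\tau$ gives $\hat\theta\asymp\tau^{1/4}\sqrt\Delta$, and the right side is at most $\tau$. Hence $\mathcal E(\hat w)\asymp\hat\theta^2/\tau\asymp\Delta/\sqrt\tau$.

**Part 3.** Now $\psi(t)=\log(1+e^{-t})\ge\max\{-t,0\}$. We work with the weight vector $\beta=w/h$. Each observed label has conditional probability at least $\eta$, so every unit $w$ satisfies

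$$\Pr(\tilde y\langle w,x\rangle\le-1)\ge\eta\Pr(|z|\ge1).$$

By the VC inequality, with high probability $\hat R(\beta)\ge c\|\beta\|$ for all $\beta$. Since $\hat R(0)=\log2$, a minimizer exists and has $\|\hat\beta\|\le C$.

Write $\hat\beta=\hat rw^*+\beta^\perp$ with $\beta^\perp\perp w^*$, and define

$$Y(r)=P_n\big[\psi'(r\tilde yz)\,\tilde y\,x^\perp\big],\qquad x^\perp=x-zw^*.$$

This is the component orthogonal to $w^*$ of the gradient of $\hat R$ at $rw^*$. With high probability, the Hessian of $\hat R$ has norm at most $\|P_nxx^\top\|/4\le C$ everywhere. Stationarity then gives $\|Y(\hat r)\|\lesssim\|\beta^\perp\|$.

For fixed $|r|\le C$, the vector $Y(r)$ is conditionally $N(0,\nu I_{d-1}/n)$, where $\nu=P_n\psi'(r\tilde yz)^2\ge c$ with high probability. In any unit direction $\omega$, the summands of $(Y(r)-Y(r'))/|r-r'|$ are centered and bounded by $|z||\langle\omega,x^\perp\rangle|$. They satisfy the hypothesis of (1) with $\delta=1$.

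The chaining and grid argument of Lemma 4, with $h_0=1$, thus gives $\inf_{|r|\le C}\|Y(r)\|\gtrsim\sqrt\Delta$ with high probability. Therefore

$$\sin\hat\theta=\|\beta^\perp\|/\|\hat\beta\|\gtrsim\sqrt\Delta,$$

and the estimate for $\mathcal E$ in Lemma 1 finishes the proof. ∎

### B.6 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Choose $r>0$ with $r^2/(r+\tau)=c_4\Delta$, where $c_4$ is a small constant. A volume argument in a spherical cap gives at least $e^{2d}$ unit vectors $w_i$ with pairwise angles in $[r,Cr]$. Let $z_i=\langle w_i,x\rangle$, and let $P^{(i)}$ and $\mathcal E_i$ be the noisy distribution and the excess error when $w^*=w_i$.

All conditional label probabilities lie in $[\eta,1-\eta]$, so

$$\mathrm{KL}(P^{(i)}\|P^{(j)})\lesssim\mathbb E(m(z_i)-m(z_j))^2=2\,\mathbb E\big[m(z_i)(m(z_i)-m(z_j))\big]\lesssim\frac{r^2}{r+\tau}.$$

The last step is the computation leading to (2), with $h\zeta$ replaced by an independent copy of $\tau\xi$. For small $c_4$, the divergence between the laws of $n$ samples is at most $d/2$. By Fano's inequality, any test for a uniformly random index $i$ errs with probability at least

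$$1-\frac{d/2+\log2}{2d}\ge\frac12.$$

For $i\ne j$, consider the wedge in $\operatorname{span}(w_i,w_j)$ on which $z_iz_j<0$. Its middle third, outside the unit disc, has probability $\gtrsim r$, and there $|z_i|,|z_j|\gtrsim r$. At each such point, any classifier $f$ disagrees with one of the two Bayes classifiers. Hence

$$\mathcal E_i(f)+\mathcal E_j(f)\gtrsim r\min\{r/\tau,1\}\gtrsim\Delta.$$

So at most one index has $\mathcal E_i(f)<c\Delta$. A learner defines a test by returning that index, and Fano's bound proves the theorem. ∎

**Proof of Corollary 1.** If $1<\bar v(L)<v_\eta$, then $v(L)>1$, and Theorem 1 gives $\mathcal E(\hat w)\lesssim\Delta$ for all $\tau$. In each remaining case, some overlap gives a larger order of error with high probability:

- If $\bar v(L)=1$, Theorem 1 with $\tau=1$ gives $\Delta^{2/3}$.
- If $\bar v(L)=v_\eta$, Theorem 2 with $\tau=\Delta^{1/3}$ gives $\Delta^{5/6}$.
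- If $\bar v(L)>v_\eta$, or if $L$ is CE, Theorem 2 with $\tau=0$ gives at least $\Delta^{1/2}$.

Fixing a large $d$ and letting $n\to\infty$ rules out rate-optimality in these cases. ∎
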